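# Rotary Selectivity on Long Windows: A Staircase Law and a Pisot Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herter measures how sharply a rotary attention head can single out an offset by its *selectivity* $\varrho$, the best peak-to-sidelobe ratio over all queries and keys. He proposes to protect it by holding the critical phase $\Phi_\star=d/(2\ln b)$ fixed, where $d$ is the head dimension and $b$ the base. We ask how much selectivity a given critical phase can support as the window length $L$ grows. The answer is organised by the exponent $\sigma=\ln\ln L/\ln\Phi_\star$.

First, among frequency schedules spaced no more densely than RoPE, the optimal selectivity is quantised. For large critical phase and main-lobe width, and non-integer $\sigma$, it tends to $1+2/\lfloor\sigma\rfloor$. Second, for RoPE itself at fixed critical phase, $\varrho-1$ has exact order $1/\ln\ln L$, outside a set of critical phases of Hausdorff dimension zero. Third, $\varrho-1$ has the least possible order, $1/\ln L$, if and only if the frequency ratio $b^{2/d}$ is a Pisot number. As a consequence of the first result, RoPE with $b\ge L$ needs $d\gtrsim(\ln L/\ln\ln L)^2$ to keep a fixed selectivity above $3$, whereas freely chosen frequencies need only $d=O(\ln L)$.

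## 1 Introduction

Under rotary position embeddings (RoPE) [13], the logit between a fixed query and key is a trigonometric sum in their offset $t$,

$$f(t)=\operatorname{Re}\sum_{j=0}^{m-1}c_je^{i\theta_jt},\qquad m=d/2. \tag{1}$$

The standard frequencies are $\theta_j=b^{-j/m}=e^{-j/\Phi_\star}$. Herter [7] defines selectivity as the largest $f(0)$ compatible with $|f|\le1$ on a window $[\Delta_0,L]$. Since the coefficients are free, this is a property of the architecture. After discarding the slow frequencies, he finds that on a given window it depends on $b$ and $d$ only through $\Phi_\star$.

In practice the base is raised in order to lengthen the window. At fixed $\Phi_\star$, a longer window imposes more constraints, but it also brings more frequencies into play. Herter's numerical values decrease with $L$, but they identify neither the rate nor whether the geometric progression is responsible for it. We determine what the density of frequencies alone permits, and then what the geometric progression achieves.

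**The governing exponent.** Roughly $\Phi_\star u$ blocks have turned appreciably by offset $e^u$. The box principle brings all of them back near their starting phases by an offset of about $e^{C\Phi_\star u}$. Each band of frequencies therefore protects only a range of offsets over which $\ln t$ grows by a factor of about $\Phi_\star$. The number of such ranges in the window is about

$$\sigma=\frac{\ln\ln L}{\ln\Phi_\star},$$

and the head must divide its peak among them.

**Contributions.**

1. **A ceiling for every schedule** (Section 3). A certificate supported on $s+2$ integer offsets gives $\varrho\le1+(2+\varepsilon)/s$ once $\sigma$ slightly exceeds $s$. It assumes no bound on the weights and discards no frequency.
2. **The staircase law** (Section 4). A matching construction shows that the limiting optimal values are exactly $\infty,3,2,\frac53,\frac32,\dots$
3. **The rate for RoPE and its arithmetic** (Section 5). The excess $\varrho-1$ always lies between the orders $1/\ln L$ and $1/\ln\ln L$. Almost every ratio attains the upper order, and exactly the Pisot ratios attain the lower one.
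4. **A cost in head dimension** (Section 6). The usual choice $b\ge L$ costs a factor of at least $(\ln L)^{1-o(1)}$ in dimension. We also disprove the resolution scaling conjecture of [7].

## 2 Setup

A *schedule* $\Theta$ is a list $1\ge\theta_0>\dots>\theta_{m-1}>0$, with head dimension $d=2m$. Its *logits* are the functions (1) with arbitrary $c_j\in\mathbb C$. Each is realised by some query and key. We write $\|x\|$ for the distance from a real number $x$ to $\mathbb Z$.

**Definition 2.1** (Selectivity [7]). For $0<\Delta_0<L$,

$$\varrho=\sup\{f(0): f\text{ a logit},\ |f(t)|\le1\text{ for all }t\in[\Delta_0,L]\}.$$

We write $\varrho_{\mathbb Z}$ when the constraint is imposed only at the integers of the window. Thus $\varrho\le\varrho_{\mathbb Z}$.

**Definition 2.2** (Ladder). A schedule is a *$\Phi$-ladder* if $\theta_{j+1}\le e^{-1/\Phi}\theta_j$ for all $j$.

RoPE is a $\Phi$-ladder for every $\Phi\ge\Phi_\star$. It remains one when its frequencies are multiplied by a nonincreasing sequence in $(0,1]$, as in position interpolation, NTK-aware scaling and YaRN [10].

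The slow frequencies are nearly linearly dependent on the window, so their coefficients can be enormous. The next result controls their total effect.

**Proposition 2.3** (Fast–slow decomposition). *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$ and $\max(3,\Delta_0)\le\Phi\le\ln L$. Let $f$ be a logit of a $\Phi$-ladder with $d\le L^{1/100}$, and suppose $|f|\le1$ at the integers of $[\Delta_0,L]$. Write $f=F+R$, where $F$ collects the frequencies $\theta_j\ge L^{-1/4}$. Then*

$$\sum_{\theta_j\ge L^{-1/4}}|c_j|\le12\Phi^2,\qquad \sup_{[0,L]}|R'|\le L^{-1/5}.$$

The proof is in Appendix A.

**Remark 2.4** (A cap on $d$ is necessary). The infinite sequence $e^{-j/\Phi_\star}$ accumulates at $0$. By the identity theorem, no nonzero measure on $[0,L]$ annihilates all the corresponding sinusoids, so they span a dense subspace of $C[0,L]$. Hence $\varrho\to\infty$ if $d\to\infty$ with $\Phi_\star,\Delta_0,L$ fixed. The invariance in [7, Proposition 5.3] thus holds for the truncated frequency set used there, and not for Definition 2.1. We do not use it.

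## 3 The Ceiling: Nested Returns

**Theorem 3.1** (Ceiling). *For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. Let $s\ge1$ be an integer, let $\Phi\ge\max(3,\Delta_0)$, and suppose*

$$\ln L\ge(C\Phi\ln\Phi)^s\ln\Phi. \tag{2}$$

*Then every $\Phi$-ladder with $d\le L^{1/100}$ satisfies*

$$\varrho_{\mathbb Z}\le1+\frac{2+\varepsilon}{s}.$$

*Proof.* We find $s+1$ offsets, each of which disturbs only its own band of frequencies. Put

$$\delta=\frac{\varepsilon}{100\Phi^2},\qquad \ell=\ln\frac1\delta,\qquad U_a=2\ell(20\Phi\ell)^{a-1}.$$

Then $6<\ell\le C_\varepsilon\ln\Phi$. Cut the schedule at $e^{-U_1},\dots,e^{-U_s}$ into bands $B_1,\dots,B_{s+1}$. A frequency in $B_a$ exceeds $e^{-U_a}$ if $a\le s$, and is at most $e^{-U_{a-1}}$ if $a\ge2$. Since $\theta_j\le e^{-j/\Phi}$, we have $|B_a|\le2\Phi U_a$ for $a\le s$.

Let $t_0=\lceil\Delta_0\rceil\le1/\delta$. We construct positive multiples $t_1,\dots,t_{s+1}$ of $t_0$ such that

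$$t_1+\dots+t_n\le\delta e^{U_n},\qquad |e^{i\theta t_n}-1|\le\delta\,2^{a-n}\quad(\theta\in B_a,\ a<n). \tag{3}$$

Take $t_1=t_0$. For $n\ge2$ and each $\theta\in B_a$ with $a<n$, divide the circle into $M_a=\lceil2\pi2^{n-a}/\delta\rceil$ equal arcs. Here $\ln M_a\le2\ell(n-a)$. The number $Q$ of product boxes therefore satisfies

$$\ln Q\le4\Phi\ell\sum_{a<n}(n-a)U_a\le16\Phi\ell\,U_{n-1}=\tfrac45U_n.$$

Two of the offsets $0,t_0,\dots,Qt_0$ have their phases in the same box. Their positive difference $t_n$ satisfies the second condition in (3). The first holds because $U_n/5\ge3\ell$ gives

$$t_1+\dots+t_n\le2e^{\ell+4U_n/5}\le\delta e^{U_n}.$$

For $C$ large, (2) implies that $t_*=t_1+\dots+t_{s+1}\le L^{1/10}$, and that Proposition 2.3 applies. Define

$$\Lambda g=\sum_{n=1}^{s+1}g(t_n)-g(t_*)-s\,g(0).$$

Fix $\theta\in B_a$ and put $z_n=e^{i\theta t_n}$. The first part of (3) gives $\sum_{n<a}|z_n-1|\le\delta$, and the second gives $\sum_{n>a}|z_n-1|\le\delta$. So both $\sum_n z_n-s$ and $\prod_n z_n$ lie within $2\delta$ of $z_a$. Hence $|\Lambda(e^{i\theta\,\cdot})|\le4\delta$.

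Now let $f=F+R$ be a logit bounded by $1$ at the integers of the window. Since $\Lambda$ annihilates constants, Proposition 2.3 gives

$$|\Lambda f|\le48\delta\Phi^2+2t_*L^{-1/5}\le0.48\varepsilon+2L^{-1/10}\le\varepsilon$$

for $C$ large. The points $t_1,\dots,t_{s+1},t_*$ are integers in the window, so $s f(0)\le s+2+\varepsilon$. $\square$

**Corollary 3.2** (Doubly logarithmic decay). *There is an absolute $C_0$ such that, if $\Phi\ge\max(3,\Delta_0)$ and $\ln L\ge\Phi^{C_0}$, every $\Phi$-ladder with $d\le L^{1/100}$ satisfies*

$$\varrho_{\mathbb Z}\le1+\frac{6C_0\ln\Phi}{\ln\ln L}.$$

*Proof.* Choose $C_0$ so that $C(1/2)\,\Phi\ln^2\Phi\le\Phi^{C_0}$ for all $\Phi\ge3$. Apply Theorem 3.1 with $\varepsilon=1/2$ and $s=\lfloor\ln\ln L/(C_0\ln\Phi)\rfloor$. $\square$

## 4 The Optimal Ladder: A Staircase Law

To meet the ceiling we build $s+1$ nonnegative sums, each with maximum $1$ at the origin. At least one of them will be small at each offset of the window. Subtracting a constant from their total then centres the sidelobes, which produces the factor $2$.

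**Theorem 4.1** (Attainment). *For each $\eta\in(0,1/2)$ there is $C=C(\eta)$ with the following property. Let $s\ge0$ be an integer, $C\le\Delta_0<L$, $\Phi\ge C^2$ and*

$$\ln L\le(\Phi/C)^{s+1}.$$

*Then some $\Phi$-ladder with $m\le\Phi(\Phi/C)^s$ has*

$$\varrho\ge1+\frac{2-3\eta}{s+2\eta}.$$

*Proof.* Throughout, $C$ is large in terms of $\eta$. Let $K=\lceil64/\eta^2\rceil$ and

$$W(x)=\Big(\frac{1+\cos x}{2}\Big)^K=\sum_{k=0}^Kw_k\cos kx.$$

Then $0\le W\le1$, the $w_k$ are nonnegative with sum $1$, and $w_0=4^{-K}\binom{2K}{K}\le\eta/8$. Put $\Gamma=\Phi/C\ge C$ and $C_1=16K/\eta$. For $0\le a\le s$ set

$$u_a=\Gamma^a,\qquad I_a=[C_1e^{2u_a},\,e^{3\Gamma u_a}].$$

Consecutive intervals overlap, and together they cover $[\Delta_0,L]$.

*One band.* Fix $a$ and write $u=u_a$. Draw $N=\lceil\Phi u/(16K^2)\rceil$ independent copies of $\omega=e^{-X}/K$, with $X$ uniform on $[u,2u]$. For $1\le k\le K$ and $t\in I_a$, the substitution $y=kte^{-X}/K$ gives

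$$|\mathbb E\cos k\omega t|=\frac1u\left|\int_{kte^{-2u}/K}^{kte^{-u}/K}\frac{\cos y}{y}\,dy\right|\le\frac{2Ke^{2u}}t\le\frac\eta8.$$

Thus $\mathbb E W(\omega t)\le\eta/4$. By Hoeffding's inequality, the sample mean of $W(\omega t)$ exceeds $3\eta/8$ with probability at most $e^{-N\eta^2/32}\le e^{-4\Gamma u}$.

The sample mean is $1$-Lipschitz in $t$, since $K\omega\le1$. Take a union bound over an $\eta/8$-net of $I_a$ with at most $16e^{3\Gamma u}/\eta$ points. With probability at least $3/4$, the sample mean is at most $\eta/2$ on all of $I_a$.

Call $\{\omega,2\omega,\dots,K\omega\}$ a packet. Two packets *collide* if they contain frequencies whose logarithms differ by less than $1/\Phi$. A given packet collides with some other packet with probability at most

$$\frac{2K^2(N-1)}{\Phi u}\le\frac18.$$

By Markov's inequality, with probability at least $3/4$ at least half the packets have no collision.

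Fix an outcome with both properties, and let $F_a(t)$ be the mean of $W(\omega t)$ over the packets without collisions. Since $W\ge0$, the deletion at most doubles the mean. Therefore

$$F_a(0)=1,\qquad 0\le F_a\le1,\qquad F_a\le\eta\ \text{ on }I_a.$$

*Assembly.* The retained frequencies form a $\Phi$-ladder. Within a packet, consecutive ratios are at least $K/(K-1)\ge e^{1/\Phi}$. Within a band there are no collisions. Band $a$ lies in $[e^{-2u_a}/K,e^{-u_a}]$, so different bands are separated by a factor of at least $e$. The total number of frequencies is at most $\sum_a\Phi u_a/(8K)\le\Phi\Gamma^s-1$.

On the window, $0\le\sum_aF_a\le s+\eta$. Hence $f=\sum_aF_a-(s+\eta)/2$ satisfies

$$f(0)=\frac{s+2-\eta}2,\qquad |f|\le\frac{s+\eta}2\ \text{ on }[\Delta_0,L].$$

Replace the constant term $c$ of $f$ by $c\cos\omega_*t$. For small enough $\omega_*>0$, this adds one frequency, preserves the ladder condition and $f(0)$, and changes $f$ by at most $\eta/2$ on the window. Thus $\varrho\ge(s+2-\eta)/(s+2\eta)$. $\square$

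**Corollary 4.2** (Staircase law). *Let $\varrho^*$ be the supremum of $\varrho$ over $\Phi$-ladders with $d\le L^{1/100}$. Let $\Phi,\Delta_0,L\to\infty$ with $\Delta_0\le\Phi$, and put $\sigma=\ln\ln L/\ln\Phi$.*

*(a) If $\sigma\to\sigma_0$, a positive non-integer, then*

$$\varrho^*\to1+\frac{2}{\lfloor\sigma_0\rfloor},$$

*read as $\infty$ when $\sigma_0<1$.*

*(b) If $\sigma\to\infty$, then $\varrho^*-1\sim2\ln\Phi/\ln\ln L$.*

*Both statements also hold for $\varrho_{\mathbb Z}$.*

*Proof.* Fix $\varepsilon$ and $\eta$. Theorem 3.1 applies with $s=\lfloor(1-o(1))\sigma\rfloor$ whenever this is positive. Theorem 4.1 applies with

$$s=\lfloor\ln\ln L/\ln(\Phi/C)\rfloor=\lfloor(1+o(1))\sigma\rfloor.$$

Its ladder has $m\le\Phi\ln L=(\ln L)^{O(1)}$, so it respects the cap on $d$. Now let $\varepsilon,\eta\to0$. $\square$

| $\sigma_0$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
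|---|---|---|---|---|---|
| $\lim\varrho^*$ | $\infty$ | $3$ | $2$ | $5/3$ | $3/2$ |

The extremal ladders use no more frequencies than RoPE does with $\Phi_\star=\Phi$ and $b=L$.

## 5 The Geometric Ladder: Arithmetic of the Ratio

Fix $\Delta_0>0$ and $\Phi_\star>0$. Write $\lambda=e^{1/\Phi_\star}=b^{2/d}$, so that $\theta_j=\lambda^{-j}$. Let $L\to\infty$, with the head dimension varying in any way such that

$$b\ge\lambda L,\qquad d\le L^{1/100}. \tag{4}$$

The first condition says that the slowest block turns through at most one radian on $[0,L]$. Constants in this section may depend on $\lambda$ and $\Delta_0$.

An algebraic integer $\lambda>1$ is a *Pisot number* if its other conjugates have modulus less than $1$; this includes the integers $2,3,\dots$ It is a *Salem number* if its other conjugates have modulus at most $1$, with equality for at least one.

**Theorem 5.1** (Long-window selectivity of RoPE). *Assume (4), with $L$ large.*

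*(a) For every $\lambda>1$,*

$$\frac c{\ln L}\le\varrho-1\le\varrho_{\mathbb Z}-1\le\frac C{\ln\ln L}.$$

*(b) For all $\lambda$ outside a set of Hausdorff dimension zero,*

$$\varrho-1\asymp\varrho_{\mathbb Z}-1\asymp\frac1{\ln\ln L}.$$

*(c) If $\lambda$ is a Pisot number, then $\varrho-1\asymp1/\ln L$. Otherwise $(\varrho-1)\ln L\to\infty$.*

*(d) If $\lambda$ is a Pisot or Salem number, then $\varrho_{\mathbb Z}-1\le C\ln\ln L/\ln L$.*

The lower bounds come from logits with nonnegative cosine coefficients.

**Lemma 5.2** (From loss to selectivity). *Let $a_j\ge0$, $A=\sum a_j$ and $D(t)=\sum a_j(1-\cos\theta_jt)$. If $D\ge\kappa>0$ on $[\Delta_0,2L]$, then $\varrho\ge1+\kappa/(4A)$.*

*Proof.* Put $f(t)=\sum a_j\cos\theta_jt$, so $f(0)=A$. On the window, $A-f(t)=D(t)\ge\kappa$. The inequality $1-\cos2x\le4(1+\cos x)$ gives $A+f(t)\ge D(2t)/4\ge\kappa/4$. Hence $|f|\le A-\kappa/4$ there. $\square$

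The arithmetic enters through

$$\Omega_\lambda(n)=\min_{1\le x\le\lambda}\ \sum_{k=0}^{n-1}\|x\lambda^k\|^2.$$

We need two classical facts about it.

**Lemma 5.3** (Pisot; Erdős and Kahane). *(i) If $\lambda$ is not a Pisot number, then $\Omega_\lambda(n)\to\infty$. (ii) Outside a set of $\lambda$ of Hausdorff dimension zero, $\liminf\Omega_\lambda(n)/n>0$.*

*Proof.* Pisot's theorem [12, Chapter I] states that if $\sum_{k\ge0}\|x\lambda^k\|^2<\infty$ for some $x\ge1$, then $\lambda$ is a Pisot number. If $\Omega_\lambda$ were bounded by $M$, the nested compact sets $\{x\in[1,\lambda]:\sum_{k<n}\|x\lambda^k\|^2\le M\}$ would have a common point. Since $\Omega_\lambda$ is nondecreasing, this proves (i). Part (ii) is the argument of Erdős [6] and Kahane [8], given in this form in Appendix B. $\square$

*Proof of Theorem 5.1.* **Lower bounds.** Let $J$ be the least integer with $\theta_{J-1}L\le1$. By (4), $J\le m$, and $J\sim\Phi_\star\ln L$. We use only indices $j<J$.

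Write $t\in[2\pi,2L]$ as $2\pi x\lambda^{n-1}$, with $1\le x<\lambda$ and $n\ge1$. Then $n<J$, because $\theta_{n-1}t\ge2\pi>\theta_{J-1}t$. As $1-\cos2\pi y\ge8\|y\|^2$,

$$\sum_{j<n}(1-\cos\theta_jt)\ge8\,\Omega_\lambda(n). \tag{5}$$

A bounded range $[\Delta_0,T]$ is handled by one fixed index $j(T)$ with $\theta_{j(T)}T\le\pi$:

$$1-\cos\theta_{j(T)}t\ge1-\cos\theta_{j(T)}\Delta_0>0\qquad(\Delta_0\le t\le T). \tag{6}$$

For (a), take $a_j=1$. Given $t\in[\Delta_0,2L]$, the first index with $\theta_jt\le2$ has $j<J$ and $\theta_jt\ge\min(\Delta_0,2/\lambda)$. Thus $D\ge c$, and Lemma 5.2 applies with $A=J$.

For (b), take $a_j=1/(j+1)$. By (5), $D(t)\ge8\Omega_\lambda(n)/n$. Lemma 5.3(ii) bounds this below for all $t$ beyond some fixed $T$, and (6) covers the remaining offsets. Again $D\ge c$, but now $A\sim\ln\ln L$.

For the second assertion of (c), fix $M>0$ and start from $a_j=1$. By (5) and Lemma 5.3(i), $D(t)\ge M$ beyond some $T=T(M)$. By (6), increasing $a_{j(T)}$ by an amount independent of $L$ makes $D\ge M$ on all of $[\Delta_0,2L]$. Hence

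$$\liminf_{L\to\infty}\,(\varrho-1)\ln L\ge\frac M{4\Phi_\star},$$

and $M$ is arbitrary.

**Upper bounds.** Set $\Phi=\max(\Phi_\star,3,\Delta_0)$. Corollary 3.2 gives the upper bounds in (a) and (b).

For the others, put $n=\lfloor\Phi_\star\ln L/50\rfloor$, so that $\lambda^{2n}\le L^{1/25}$. Let $f$ be admissible for $\varrho$ or for $\varrho_{\mathbb Z}$. Let $t_{n+1},\dots,t_{2n}\le L^{1/10}$ be offsets at which the constraint is imposed. Averaging $f(0)-f(t_a)$ over them and using Proposition 2.3 gives

$$f(0)\le1+\frac Cn\max_j\sum_{a=n+1}^{2n}|e^{i\theta_jt_a}-1|+L^{-1/10}. \tag{7}$$

For (c), take $t_a=2\pi\lambda^a$. The sum in (7) is at most $2\pi\sum_{k\in\mathbb Z}\|\lambda^k\|$. This is finite for a Pisot number: for $k\ge0$ the trace of $\lambda^k$ is an integer, and the powers of the other conjugates decay geometrically.

For (d), let $\nu$ be the degree of $\lambda$ and $Q=\lceil\ln L\rceil$. Minkowski's convex body theorem gives a nonzero $x\in\mathbb Z[\lambda]$ with $|x|\le CQ^{2(\nu-1)}$ whose images under the other $\nu-1$ embeddings have modulus at most $Q^{-2}$. Its norm is a nonzero integer, so after a change of sign $x\ge1$. Taking traces gives

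$$\|x\lambda^k\|\le\nu Q^{-2}\qquad(k\ge0).$$

By Dirichlet's theorem there are integers $1\le q_a\le Q$ and $t_a$ with $|t_a-2\pi q_ax\lambda^a|\le1/Q$. For large $L$, these $t_a$ lie in $[\Delta_0,L^{1/10}]$, and

$$|e^{i\theta_jt_a}-1|\le Q^{-1}+2\pi\|q_ax\lambda^{a-j}\|.$$

The last distance is at most $\nu/Q$ when $a\ge j$, and at most $\min(1,Qx\lambda^{a-j})$ when $a<j$. The sum in (7) is therefore $O(n/Q+\ln(Qx))=O(\ln\ln L)$. $\square$

**Remark 5.4** (Where the exceptions lie). The golden ratio, a Pisot number, corresponds to $\Phi_\star\approx2.078$. Lehmer's Salem number corresponds to $\Phi_\star\approx6.16$. Both are inside the range $2.07$ to $6.95$ of the checkpoints in [7, Table 3]. Herter observes numerically that arithmetic has no visible effect on the first zero of the mean kernel. For selectivity, it changes the order of decay.

## 6 Design Consequences

**The price of a large base.** The step $(L,b,d)\mapsto(L^2,b^2,2d)$ keeps $\Phi_\star$ fixed. By Corollary 3.2, repeating it drives selectivity to $1$. Keeping a fixed selectivity requires the dimension to grow faster.

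**Corollary 6.1** (Dimension lower bound). *Fix $\Delta_0$, an integer $s\ge1$ and $\varrho_0>1+2/s$. For large $L$, RoPE with $b\ge L$ and $\varrho_{\mathbb Z}\ge\varrho_0$ must have*

$$d\ge c\left(\frac{\ln L}{\ln\ln L}\right)^{1+1/s},$$

*where $c>0$ depends only on $s$ and $\varrho_0$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $1+(2+\varepsilon)/s<\varrho_0$. For large $L$, condition (2) holds with

$$\Phi=C(\varepsilon)^{-1}(\ln L)^{1/s}(\ln\ln L)^{-1-1/s}.$$

So either $d>L^{1/100}$ or $\Phi_\star>\Phi$. In the second case $d=2\Phi_\star\ln b\ge2\Phi\ln L$. $\square$

**Other schedules do better.** Theorem 4.1 with $s=0$ and $\Phi=C\ln L$ reaches any fixed selectivity with $d=O(\ln L)$, provided $\Delta_0$ is a large enough constant. For a target above $3$, RoPE with $b\ge L$ needs more dimensions by a factor of order at least $\ln L/(\ln\ln L)^2$. Herter [7, Section 6] asks whether non-geometric frequencies can make better use of a given dimension. Measured by selectivity, they can.

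**The resolution scaling conjecture fails.** Conjecture 5.6 of [7] proposes $\ln\varrho\asymp\Phi_\star g(L/\Delta_0)$ for a single function $g$. By Theorem 5.1, a Pisot ratio forces $g(L/\Delta_0)\lesssim1/\ln L$, while a typical ratio forces $g(L/\Delta_0)\gtrsim1/\ln\ln L$. With uniform constants, removing the exceptional ratios does not repair the conjecture, since Corollary 3.2 allows only logarithmic growth in $\Phi_\star$ on long windows.

The same holds for Herter's truncated frequency set $\theta_jL\ge\Phi_\star$. Upper bounds pass to subsets. In the logit used for (b), truncation removes $O(1)$ terms of size $O(1/\ln L)$, which leaves $D$ bounded below.

## 7 Related Work

**RoPE.** Selectivity and its dual formulation are due to Herter [7]; our functional $\Lambda$ is an approximate dual certificate in his sense. He proves finiteness and an interpolation bound, and studies the dependence on $L$ numerically. Men et al. [9] treat the equal-weight kernel, and Barbero et al. [3] study how heads use the different frequencies. Wu, Du and Peng [14] bound the finite-window mean and variance of the fast part of an arbitrary logit. Zilberman and Rosset [15] describe the logit's limiting distribution at fixed dimension.

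The closest recurrence result is that of Du et al. [4]. They show that the largest logit is nearly reproduced at infinitely many offsets, and bound a near-period by applying the box principle to the dominant channels. With about $\Phi\ln L$ active channels, a single application of that principle gives an offset bound far beyond the window. Theorem 3.1 uses partial returns at separated scales, all inside the window. We know of no earlier sharp long-window law for selectivity.

**Lacunary sums and Bernoulli convolutions.** The Riesz products in Appendix A come from the classical proof of Sidon's theorem [16]. The annihilating filter follows an idea of Halász, described in [5], and the Markov inequality is Erdélyi's [5]. Random frequencies with a uniform concentration bound are standard from Rahimi and Recht [11]. Lemma 5.3 belongs to the theory of Fourier decay of Bernoulli convolutions [6, 8, 12], where the weights are fixed. Aistleitner et al. [1] find a different arithmetic sensitivity, in the large deviations of lacunary sums. Our additions are the nested certificate, the matching constructions and the resulting extremal laws.

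## 8 Limitations

The results are asymptotic, with thresholds far beyond deployed context lengths. The exponent $1/100$ is not optimised. Selectivity is a two-sided ratio for one head, so it does not by itself determine softmax weights or the behaviour of trained models.

The staircase is an upper bound for RoPE, but we prove attainment only for designed ladders with a growing main-lobe width. We do not resolve the transitions at integer $\sigma$. The Pisot characterisation concerns real offsets; for integer offsets, a factor $\ln\ln L$ separates our bounds at Pisot ratios.

Theorem 5.1(b) certifies no particular ratio, and there is a concrete obstacle to doing so for roots of integers. At $\lambda=\sqrt2$, inequality (7) with $t_a=2\pi\lambda^a$ gives $\varrho-1\lesssim(1+N(n))/n$, where $N(n)$ counts the ones among the first $n$ binary digits of $\sqrt2$. The typical law at this ratio would therefore imply $N(n)\gtrsim n/\ln n$. The lower bound of Bailey et al. [2] has order $\sqrt n$.

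## References

[1] C. Aistleitner, N. Gantert, Z. Kabluchko, J. Prochno and K. Ramanan. Large deviation principles for lacunary sums. arXiv:2012.05281, 2020.

[2] D. H. Bailey, J. M. Borwein, R. E. Crandall and C. Pomerance. On the binary expansions of algebraic numbers. *J. Théor. Nombres Bordeaux* 16, 2004.

[3] F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu and P. Veličković. Round and round we go! What makes rotary positional encodings useful? *ICLR*, 2025.

[4] G. Du, L. Huang, S. Wang, S. Li and K. Lyu. WavePrune: One period is often enough for RoPE. arXiv:2610.06963, 2026.

[5] T. Erdélyi. Inequalities for exponential sums. *Sbornik: Mathematics* 208, 2017. Numbering follows arXiv:1602.02315.

[6] P. Erdős. On the smoothness properties of a family of Bernoulli convolutions. *Amer. J. Math.* 62, 1940.

[7] J. Herter. Rotary attention as an exponential sum: Decay laws and resolution limits for RoPE. Preprint.

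[8] J.-P. Kahane. Sur la distribution de certaines séries aléatoires. *Mém. Soc. Math. France* 25, 1971.

[9] X. Men, M. Xu, et al. Base of RoPE bounds context length. *NeurIPS*, 2024.

[10] B. Peng, J. Quesnelle, H. Fan and E. Shippole. YaRN: Efficient context window extension of large language models. *ICLR*, 2024.

[11] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[12] R. Salem. *Algebraic Numbers and Fourier Analysis.* Heath, 1963.

[13] J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo and Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing* 568, 2024.

[14] Y. Wu, Y. Du and H. Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929, 2026.

[15] O. Zilberman and S. Rosset. On the long-range decay of RoPE inner products. arXiv:2612.34444, 2026.

[16] A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, 1959.

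## A The Fast–Slow Decomposition

We prove Proposition 2.3. Constants are absolute, and $o(1)$ is uniform as $L\to\infty$. We repeatedly use that $\theta_j$ is at distance at least $\theta_j/(2\Phi)$ from every other point of $\pm\Theta\cup\{0\}$.

### A.1 A crude coefficient bound

Put $k=\lfloor L/(2d)\rfloor$, $\tau=(\ln k)/k$ and $r=1-\tau$. Then $r^k\le1/k\le\tau$. The polynomial

$$h(z)=\frac{1-z}{1-rz}\,(1-r^kz^k)$$

has degree $k$, with $h(0)=1$ and $h(1)=0$. On $|z|=1$,

$$|1-rz|^2=\tau^2+r|1-z|^2,\qquad \frac{1-z}{1-rz}=1-\frac{\tau z}{1-rz}.$$

It follows that $|h(z)|\le e^{2\tau}$ and $|h(z)-1|\le4\tau/|1-z|$ there.

Fix $j$ with $\theta_j\ge L^{-1/2}$, and set

$$H(z)=\prod_{\omega\in\pm\Theta\setminus\{\theta_j\}}h(ze^{-i\omega})=\sum_nH_nz^n.$$

Its degree is at most $dk\le L/2$, and $H_0=1$. By Parseval's identity, $\sum_{n\ge1}|H_n|^2\le e^{4d\tau}-1\le8d\tau$. Cauchy–Schwarz then gives

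$$\sum_n|H_n|\le1+d\sqrt{8\ln L}.$$

Separation of the frequencies gives $H(e^{i\theta_j})=1+O(d\tau\Phi L^{1/2})=1+o(1)$. With $t_0=\lceil\Delta_0\rceil$,

$$\sum_nH_nf(t_0+n)=\tfrac12c_je^{i\theta_jt_0}H(e^{i\theta_j}).$$

All the sampled offsets are integers in the window, so $|c_j|\le Cd\sqrt{\ln L}$. Hence

$$\sum_{\theta_j\ge L^{-1/2}}|c_j|\le Cd^2\sqrt{\ln L}\le L^{1/40}. \tag{8}$$

### A.2 The slow part

Erdélyi's inequality [5, Theorem 9.1] implies that, for distinct real $\omega_1,\dots,\omega_n$ and $g(t)=\sum_\mu a_\mu e^{i\omega_\mu t}$ with complex coefficients,

$$\sup_{[0,1]}|g'|\le C\Big(n^5+\sum_\mu\omega_\mu^2\Big)^{1/2}\sup_{[0,1]}|g|.$$

Let $G$ be the part of $f$ with frequencies below $L^{-1/2}$, and let $M=\sup_{[0,L]}|G|$. Rescaling gives

$$\sup_{[0,L]}|G'|\le C(d^5/L^2+d/L)^{1/2}M\le L^{-0.49}M.$$

By (8), $|G|\le1+L^{1/40}$ at the integers of the window. Every point of $[0,L]$ is within $\Delta_0+1$ of such an integer, so

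$$M\le1+L^{1/40}+(\Delta_0+1)L^{-0.49}M.$$

Consequently

$$M\le2L^{1/40},\qquad \sup_{[0,L]}|G'|\le L^{-0.45}. \tag{9}$$

Combining (8) and (9) gives $|R'|\le L^{1/40-1/4}+L^{-0.45}\le L^{-1/5}$ on $[0,L]$.

### A.3 The fast part

Let $\langle\cdot\rangle$ denote the average over the first $T=\lfloor L^{2/5}\rfloor$ integers of the window. Put $\tilde f=f-G+G(0)$. By (9), $|\tilde f|\le1+o(1)$ at these integers. By (8) and (9), the coefficients of $\tilde f$ have total modulus at most $3L^{1/40}$.

Let $p=\lceil\Phi\ln(16\Phi)\rceil\le4\Phi^2$. Split the indices with $\theta_j\ge L^{-1/4}$ into residue classes modulo $p$, and fix one class $\mathcal A$. Successive frequencies in it have ratio at least $16\Phi$. The Riesz products

$$P_\pm(t)=\prod_{j\in\mathcal A}\big(1\pm\cos(\theta_jt+\arg c_j)\big)$$

are nonnegative, and their coefficients have total modulus at most $2^{|\mathcal A|}\le2L^{1/16}$.

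A nonempty signed sum of frequencies from $\mathcal A$, with largest term $\theta_j$, equals $\pm\theta_j+\xi$ with $|\xi|\le\theta_j/(8\Phi)$. If it has at least two terms, then also $|\xi|\ge L^{-1/4}/2$. Its distance from each point of $\pm\Theta\cup\{0\}$ therefore lies in $[L^{-1/4}/(4\Phi),3]$, except when a one-term sum is compared with itself.

For $0<|\gamma|\le3$ we have $|\langle e^{i\gamma t}\rangle|\le\pi/(T|\gamma|)$. So in the averages below, the unmatched frequencies contribute $O(\Phi L^{1/40+1/16+1/4}/T)=o(1)$. This leaves

$$\langle P_\pm\rangle=1+o(1),\qquad \langle\tilde f\,(P_+-P_-)\rangle=\sum_{j\in\mathcal A}|c_j|+o(1).$$

The second average is at most $(1+o(1))\langle P_++P_-\rangle$. Thus $\sum_{j\in\mathcal A}|c_j|\le3$ for large $L$. Summing over the $p$ classes completes the proof. $\square$

## B The Erdős–Kahane Count

We prove Lemma 5.3(ii). It suffices to treat $\lambda$ in a fixed interval $[\alpha,\beta]\subset(1,\infty)$. Constants depend only on $\alpha$ and $\beta$.

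For $x\in[1,\lambda]$, write $x\lambda^k=p_k+e_k$, with $p_k$ a nearest integer. Put $r_k=p_{k+1}-\lambda p_k=\lambda e_k-e_{k+1}$. Since $p_k\ge\alpha^k/2$,

$$\left|\lambda-\frac{p_{k+1}}{p_k}\right|\le C\alpha^{-k}, \tag{10}$$

and

$$\left|p_{k+2}-\frac{p_{k+1}^2}{p_k}\right|=\left|r_{k+1}-\frac{p_{k+1}}{p_k}r_k\right|\le C\max(|e_k|,|e_{k+1}|,|e_{k+2}|).$$

Given $p_k$ and $p_{k+1}$, there are thus at most $C+1$ choices for $p_{k+2}$. There is at most one if all three errors are below $1/(2C)$ in modulus.

Suppose $\sum_{k<n}e_k^2\le\eta n$. Then all but at most $12C^2\eta n$ steps are forced. There are boundedly many pairs $(p_0,p_1)$, so the number of possible sequences $(p_0,\dots,p_{n-1})$ is

$$O\bigg(\sum_{a\le12C^2\eta n}\binom na(C+1)^a\bigg)=O(e^{\phi(\eta)n}),$$

where $\phi(\eta)\to0$ as $\eta\to0$.

By (10), the set $\{\lambda\in[\alpha,\beta]:\Omega_\lambda(n)\le\eta n\}$ is covered by $O(e^{\phi(\eta)n})$ intervals of length $O(\alpha^{-n})$. The ratios that lie in infinitely many of these sets therefore form a set of Hausdorff dimension at most $\phi(\eta)/\ln\alpha$. Every $\lambda$ with $\liminf\Omega_\lambda(n)/n=0$ belongs to that set for every $\eta>0$. Letting $\eta\to0$ proves the claim. $\square$
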